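# Selecting heterogeneous groups larger than the sample: exact thresholds and iterated quantile scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Genetic studies use group penalized quantile regression to find genes that affect any part of a trait's distribution, and a gene may contain far more markers than the study has subjects. This work determines how many subjects are needed. We consider $K$ groups of $m$ independent Gaussian predictors. A fixed number of groups are active, each through one unknown linear index, and the conditional law of the response given these indices is arbitrary. From the quantile scores of this law we compute, for each active group, a depth $r\in\{1,2,\dots,\infty\}$ and a constant $A$. A group of finite depth has the sharp selection threshold
$$n^*=(2/A)^{1/r}\,m^{1-1/(2r)}(\log K)^{1/(2r)}.$$
Above it, an iterated quantile score algorithm finds the group without knowing the law. Below it, every procedure fails with probability tending to one, even if it knows the law. A group of infinite depth requires $m^{1-o(1)}$ observations. The possible exponents of $m$ are therefore exactly $1/2,\,3/4,\,5/6,\dots$ and $1$. No smoothness, moment or noise condition is imposed on the response.

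**Keywords** Group selection · Heterogeneity · Quantile scores · Sharp threshold · Multi-index model · Gene interaction

## 1 Introduction

In omics studies the unit of scientific interest is often a gene, represented by a large block of markers. Such a block can shift a trait, change its spread, or modify the effects of other genes. Quantile regression (Koenker and Bassett 1978) is sensitive to effects beyond the mean, and group penalties (Yuan and Lin 2006) select whole blocks. Ouhourane et al. (2021) combined the two in order to select heterogeneous groups. In their methylation analysis, the target gene has 398 sites and there are only 40 samples.

This example lies outside the usual theory. The guarantees of Huang and Zhang (2010) and Lounici et al. (2011) for least squares, and of Kato (2011) and Ciuperca (2019) for quantile regression, rest on estimating the active coefficients. That takes more observations than there are predictors in a group. Recent work has added sparse-group penalties and new algorithms (Kou et al. 2026; Lv and Wang 2026), again for linear quantile models.

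Detection is known to be easier than estimation. A linear effect of $m$ predictors can be detected from about $\sqrt m$ observations (Ingster et al. 2010), and quadratic score tests are standard in genetics (Wu et al. 2011). Kong and Valiant (2018) estimate explained variance from sublinear samples. Butucea et al. (2023) give necessary and sufficient conditions for group selection in the Gaussian sequence model, and Ramesh et al. (2019) recover a common support from too few measurements to recover the signals. These results concern effects that are visible one group at a time.

General dependence on a few indices is the subject of sliced inverse regression (Li 1991) and its groupwise and stepwise versions (Li et al. 2010; Jiang and Liu 2014). It is also known that learning one index can expose another. This is the staircase phenomenon of Abbe et al. (2022), developed for Gaussian multi-index models by Troiani et al. (2025) and Damian et al. (2025). These are the works closest to ours in mechanism. They study the recovery of directions from samples at least proportional to the dimension, and they do not give selection thresholds below that scale.

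In this work, we find the exact sample size for selecting a group when $n$ is much smaller than $m$, for every conditional law of the response. In this range no direction can be estimated. A selected group nevertheless supplies a proxy for its index, whose correlation with the true index tends to zero. Multiplying quantile scores by polynomials in these proxies exposes further groups, and we prove that no procedure can do better, even in the leading constant. To our knowledge, the resulting hierarchy of selection exponents, its constants, and the lower bound for arbitrary laws are new.

Section 2 presents the model, the algorithm and the main results. Section 3 works out four scenarios, and Sect. 4 discusses scope. All proofs are in the Supplementary material.

## 2 Quantile scores and group selection

Let $X_1,\dots,X_K$ be $n\times m$ matrices with independent $N(0,1)$ entries, and let $x_{ik}^\top$ be row $i$ of $X_k$. Fix an integer $s$ and any joint law $P$ of a real response $Y$ and a vector $Z\sim N(0,I_s)$. The unknown parameter $\theta$ consists of an injective map $\pi:\{1,\dots,s\}\to\{1,\dots,K\}$ and unit vectors $u_1,\dots,u_s\in\mathbb R^m$. Given the design, the responses are independent and
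$$y_i\sim P\big(\,\cdot\mid Z=z_i\big),\qquad z_i=(x_{i\pi(1)}^\top u_1,\dots,x_{i\pi(s)}^\top u_s).\tag{1}$$
The active set $S$ is the range of $\pi$. Model (1) includes location-scale models, interactions of any order, heavy tails, binary outcomes and noiseless responses.

In all limits, $s$ and $P$ are fixed and
$$m\to\infty,\qquad K\to\infty,\qquad \log K\le m^{1-c_0}\quad\text{for some fixed }c_0>0.\tag{2}$$

### 2.1 The depth of a group

Let $F$ be the distribution function of $Y$. Its randomized rank is $U=F(Y-)+U'\{F(Y)-F(Y-)\}$, where $U'$ is an independent uniform variable. Then $U$ is uniform on $(0,1)$, and $\tau-1(U\le\tau)$ is the score of the check loss at level $\tau$.

Let $h_\alpha$, $\alpha\in\mathbb N_0^s$, be the orthonormal Hermite polynomials, and let $e_k$ be the $k$th unit multi-index. For $\alpha\ne0$ put
$$q_\alpha(\tau)=E\big[h_\alpha(Z)\{\tau-1(U\le\tau)\}\big],\qquad c_\alpha=\int_0^1q_\alpha'(\tau)^2\,d\tau=E\big[E\{h_\alpha(Z)\mid Y\}^2\big].\tag{3}$$
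The last identity holds because $q_\alpha'(\tau)=-E\{h_\alpha(Z)\mid U=\tau\}$. Such conditional Hermite coefficients also underlie the generative exponent of Damian et al. (2024).

Depths are assigned in rounds $t=1,2,\dots$. Let $\mathcal N_t$ be the set of multi-indices that are supported on groups of depth less than $t$ and satisfy $\sum_l\alpha_lr_l=t-1$. In particular, $\mathcal N_1=\{0\}$. A group $k$ that has no depth yet receives **depth** $r_k=t$ if $c_{\alpha+e_k}>0$ for some $\alpha\in\mathcal N_t$. If this never happens, $r_k=\infty$. For groups of finite depth, define recursively
$$A_k=\sum_{\alpha\in\mathcal N_{r_k}}c_{\alpha+e_k}\prod_lA_l^{\alpha_l},\qquad n_k^*=\Big(\frac2{A_k}\Big)^{1/r_k}m^{1-1/(2r_k)}(\log K)^{1/(2r_k)}.\tag{4}$$
Thus a group has depth one exactly when its index is correlated with some quantile score, and then $A_k=c_{e_k}$.

Informally, the best proxy for index $k$ has squared correlation $\rho_k\approx(n/m)\sum_{\alpha_k=0}c_{\alpha+e_k}\rho^\alpha$ with that index. The small solution of this system is $\rho_k\approx A_k(n/m)^{r_k}$. The group stands out among $K$ chi-squared statistics when $m\rho_k$ exceeds $2\sqrt{m\log K}$, which happens at $n=n_k^*$.

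### 2.2 Selection with iterated quantile scores

Rank the responses, breaking ties at random, and put subject $i$ in bin $\lceil J\,\mathrm{rank}_i/n\rceil$. The bin indicators span the same space as the constant and the empirical quantile scores at levels $1/J,\dots,(J-1)/J$.

Fix a number of rounds $T$ and an error level $a$. Write $\mathrm{Wish}_D(m)$ for the law of $GG^\top$, where $G$ is a $D\times m$ standard Gaussian matrix. Let $\lambda_D$ be the upper $a/(KT)$ quantile of its largest eigenvalue.

> **Algorithm 1** Iterated quantile scores
>
> Set $\hat S=\emptyset$. For $t=1,\dots,T$:
>
> 1. For each bin $b$ and each $(\alpha_l)_{l\in\hat S}$ with $\sum_l\alpha_lt_l=t-1$, form the vector $f_{b,\alpha}\in\mathbb R^n$ with entries $1(i\in\text{bin }b)\prod_{l\in\hat S}h_{\alpha_l}(\zeta_{li})$.
> 2. Let the $D$ columns of $V$ be an orthonormal basis of the span of these vectors. If $D=0$, skip the round.
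> 3. For each $k\notin\hat S$, compute the largest eigenvalue $\ell_k$ of $V^\top X_kX_k^\top V$ and a corresponding unit eigenvector $v_k$.
> 4. For each such $k$ with $\ell_k>\lambda_D$, add $k$ to $\hat S$ and set
> $$t_k=t,\qquad \zeta_k=\ell_k^{-1/2}(X_kX_k^\top-mI_n)Vv_k.$$
>
> Return $\hat S$.

Round one is a sliced inverse regression test. The subtraction of $mI_n$ removes each subject's influence on its own proxy, as the Onsager correction does in approximate message passing (Bayati and Montanari 2011). The algorithm uses neither $P$ nor $s$.

**Proposition 1** *For all $n,m,K,J,T,P$ and $\theta$, Algorithm 1 satisfies $\Pr(\hat S\not\subset S)\le a$.*

**Theorem 1** *Let $r_j<\infty$ and $\varepsilon>0$. There is $J_0=J_0(P,\varepsilon)$ such that the following holds for all fixed $J\ge J_0$ and $T\ge r_j$. Assume (2), and let $a\to0$ with $\log(1/a)=o(\log K)$. If*
$$n\ge(1+\varepsilon)n_j^*\qquad\text{and}\qquad n=o(m),$$
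*then, with probability tending to one uniformly in $\theta$, Algorithm 1 selects $\pi(j)$ in round $r_j$ and selects no inactive group.*

Sections 1 and 2 of the Supplementary material contain the proofs.

### 2.3 The matching lower bound

A selector is any possibly randomized rule that returns a subset of $\{1,\dots,K\}$.

**Theorem 2** *Assume (2) and let $0<\varepsilon<1$. Suppose that either*

- *$r_j<\infty$ and $n\le(1-\varepsilon)n_j^*$, or*
- *$r_j=\infty$ and $n\le m^{1-\varepsilon}$.*

*Draw $\pi,u_1,\dots,u_s$ independently and uniformly. Then for every selector $\hat S$ and every $N$ with $\log N=o(\log K)$,*
$$\Pr\{\pi(j)\in\hat S,\ |\hat S|\le N\}\to0.$$
*This holds even if the selector knows $P$ and the positions of all other active groups.*

The proof is in Sect. 3 of the Supplementary material. Together, the theorems show that $n_j^*$ is the minimax sample size for selecting group $j$, up to a factor $1+o(1)$, and that not knowing $P$ costs nothing at first order. If all depths are finite, the threshold for exact recovery of $S$ is $\max_jn_j^*$.

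Call group $j$ *relevant* if $c_\alpha>0$ for some $\alpha$ with $\alpha_j\ge1$. By completeness of the Hermite basis, this says that the conditional law of $Y$ depends on $Z_j$. The next result completes the list of exponents. It is proved in Sect. 4 of the Supplementary material.

**Proposition 2** *Assume (2) and $n/m\to\infty$. There is a selector, depending on $P$, that returns $s$ groups and includes every relevant group with probability tending to one, uniformly in $\theta$.*

Theorem 2 also shows that groups cannot be examined separately.

**Corollary 1** *Assume (2), $r_j\ge2$ and $n\le m^{1-\varepsilon}$, and draw $\theta$ uniformly. Rank the groups by any one statistic of $(y,X_k)$, breaking ties at random. If $\log N=o(\log K)$, the probability that $\pi(j)$ is among the first $N$ groups tends to zero.*

Indeed, deleting the other active groups can only improve the rank of $\pi(j)$. What remains is model (1) for the law of $(Y,Z_j)$. In that model the depth is infinite, because $c_{e_j}=0$.

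The corollary covers the gradient norms at the null model, for any loss. In Ouhourane et al. (2021), these norms determine $\lambda_{\max}$ and the first group on the path.

### 2.4 Implementation

The main cost of a round is the products $V^\top X_k$. They take $O(nmKD)$ operations, and no $n\times n$ matrix need be formed. As long as no inactive group is selected, $D$ is bounded in terms of $J$, $T$ and $s$. The thresholds depend on no unknown quantity.

The condition $n=o(m)$ in Theorem 1 can always be met by using at most $m/\log m$ subjects, since $n_j^*=o(m/\log m)$ under (2).

## 3 Worked scenarios

### 3.1 Setting of the scenarios

In Scenarios 1–3,
$$Y=Z_1+Z_2+\sigma(Z)\,\epsilon,$$
where $\epsilon\sim N(0,1)$ is independent of $Z$. The scale functions are listed in Table 1, with $\Phi$ the normal distribution function. Groups 1 and 2 have depth one, since $E(YZ_1)=E(YZ_2)=1$. Group 3 affects only the spread. Scenario 1 follows the simulation design of Ouhourane et al. (2021).

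**Table 1** Sample size needed to select the heteroscedastic group

| Scenario | $\sigma(Z)$ | $r_3$ | Sample size |
|---|---|---|---|
| 1 | $\Phi(Z_3)$ | 1 | $2c_{e_3}^{-1}\,m^{1/2}(\log K)^{1/2}$ |
| 2 | $\Phi\{(Z_1-Z_2)Z_3\}$ | 2 | $(c_{e_1}c_{e_1+e_3})^{-1/2}\,m^{3/4}(\log K)^{1/4}$ |
| 3 | $\Phi(Z_3^2)$ | $\infty$ | $m^{1+o(1)}$ |

In Scenario 4, the response is binary and
$$\Pr(Y=1\mid Z)=\tfrac12+\tfrac14\operatorname{sign}(Z_1)+\tfrac14\,g(Z_1)\operatorname{sign}(Z_2).$$
Here $|g|\le1$, and the first nonzero Hermite coefficient of $g$ has degree $r-1$. Such a $g$ exists for every $r\ge1$, since $h_0,\dots,h_{r-1}$ define linearly independent functionals on bounded functions.

### 3.2 Results

In Scenario 1, $E(Y^2Z_3)=E\{\Phi(Z_3)^2Z_3\}>0$, so $r_3=1$. If round one uses a single level $\tau$, the computation in the proof of Theorem 1 replaces $c_{e_3}$ by $q_{e_3}(\tau)^2/\{\tau(1-\tau)\}$. This vanishes at the median, because $Y$ is symmetric given $Z_3$.

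In Scenario 2, the map $(Z_1,Z_2,Z_3)\mapsto(Z_2,Z_1,-Z_3)$ preserves the joint law, so $E(Z_3\mid Y)=0$. The variable $M=(Z_1-Z_2)Z_3$ is symmetric and independent of $Z_1+Z_2$, so $E(Y^2M)=E\{\Phi(M)^2M\}>0$. Hence $c_{e_1+e_3}=c_{e_2+e_3}>0$, which gives $r_3=2$ and $A_3=2c_{e_1}c_{e_1+e_3}$. For $K$ polynomial in $m$, Algorithm 1 needs $m^{3/4+o(1)}$ subjects, whereas every marginal ranking needs at least $m^{1-o(1)}$.

In Scenario 3, the law is even in $Z_3$. Thus $c_\alpha=0$ whenever $\alpha_3=1$, and $r_3=\infty$ although the group is relevant.

In Scenario 4, $r_1=1$, and $c_{le_1+e_2}$ is a positive multiple of $[E\{g(Z_1)h_l(Z_1)\}]^2$. Hence $r_2=r$. Every exponent $1-1/(2r)$ therefore occurs, already with two active groups and a binary response.

## 4 Discussion

We have determined how many subjects are needed to select a large group, whatever the shape of its effect. Quantile scores attain the limit, provided that they are taken at many levels and multiplied by polynomials in the proxies of groups already found. The subscript of the round in which a group is found also estimates its depth.

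The results have limits. The predictors are Gaussian, the groups are independent, and the covariance within a group is the identity or is known and can be removed. The number of active groups is fixed, and each acts through one index. Like the generative exponent, a depth above one reflects exact cancellations in a fixed law, and we do not treat laws that change with $n$. The convergence may be slow, and we report no numerical study. Finally, Corollary 1 concerns only the start of a penalized path. Theorem 2 applies to the fully fitted penalized estimators, but we have not determined their own thresholds.

---

# Supplementary material

Throughout, $L=\log K$ and $\gamma=n/m$. Euclidean norms of vectors and tensors are written $|\cdot|$. Where positions play no role, we relabel so that $\pi(k)=k$ and write $\mathbf z_k=X_ku_k\in\mathbb R^n$.

## 1 Proof of Proposition 1

Run the algorithm on the active groups alone, with the same thresholds. The matrices $V$ of this run are independent of every inactive $X_k$. Given $V$, the matrix $V^\top X_kX_k^\top V$ therefore has law $\mathrm{Wish}_D(m)$. A union bound over groups and rounds shows that, with probability at least $1-a$, no inactive group exceeds its threshold for any of these $V$. On that event the two runs coincide, by induction on the round. □

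## 2 The analysis of Algorithm 1: proof of Theorem 1

We have $X_kX_k^\top=\mathbf z_k\mathbf z_k^\top+G_kG_k^\top$, where the $G_k$ are independent $n\times(m-1)$ standard Gaussian matrices, independent of $(U_i,z_i)_{i\le n}$. The law of these variables does not depend on $\theta$, which gives uniformity. We may break ties according to the $U_i$. Put $r=r_j$.

*Choice of $J_0$.* Let $I_b=((b-1)/J,b/J]$ and
$$c_\alpha^J=J\sum_b\big[E\{h_\alpha(Z)1(U\in I_b)\}\big]^2.$$
Averages over these bins converge in $L^2(0,1)$, so $c_\alpha^J\to c_\alpha$ as $J\to\infty$. Define $A_k^J$ by (4) with $c^J$ in place of $c$ and with the same sets $\mathcal N_t$. Choose $J_0$ so that, for $J\ge J_0$, all $A_k^J$ are positive and $(1+\varepsilon)A_j^J>A_j$. Then, for some $\varepsilon'>0$,
$$A_j^Jm\gamma^r\ge(2+\varepsilon')\sqrt{mL},\qquad m\gamma^t/\sqrt{mL}\to\infty\quad(t<r).\tag{A-1}$$

*The thresholds.* For bounded $D$,
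$$(\lambda_D-m)/\sqrt m\to\infty,\qquad \lambda_D\le m+(2+o(1))\sqrt{mL}.\tag{A-2}$$
The first claim holds because the largest eigenvalue dominates a $\chi_m^2$ variable and $a/(KT)\to0$. For the second, the norm of a symmetric matrix is at most $(1-2\eta)^{-1}$ times the largest absolute value of its quadratic form on an $\eta$-net of the sphere. At each point of the net, apply the inequality $\Pr(|\chi_m^2-m|>2\sqrt{mx}+2x)\le2e^{-x}$ (Laurent and Massart 2000) with $x=(1+o(1))L$. Then let $\eta\to0$.

*The forced run.* Consider the run that ignores the tests and admits each active group $k$ exactly in round $r_k$. We prove two claims by induction on $t\le r$.

(i) In round $t$,
$$|V^\top\mathbf z_k|^2=\begin{cases}(A_k^J+o_P(1))\,m\gamma^t,&r_k=t,\\ o_P(\sqrt m),&r_k>t.\end{cases}$$

(ii) For $r_k\le t$,
$$\zeta_k=\kappa_k\mathbf z_k+\sqrt{1-\kappa_k^2}\,\xi_k+\delta_k,\qquad \kappa_k^2=(A_k^J+o_P(1))\gamma^{r_k},\qquad|\delta_k|=O_P(1),$$
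where the $\xi_k$ are independent $N(0,I_n)$ vectors, independent of $(U_i,z_i)_{i\le n}$.

*From (ii) at $t-1$ to (i) at $t$.* The vectors of round $t$ are the $f_{b,\alpha}$ with $\alpha\in\mathcal N_t$. Let $\tilde f_{b,\alpha}$ be the same vectors with every $\delta_l$ replaced by zero. The entries of $\mathbf z_l$ and $\xi_l$ are uniformly $O_P(\sqrt{\log n})$, and $h_\alpha$ has degree less than $t$. By the mean value theorem,
$$|f_{b,\alpha}-\tilde f_{b,\alpha}|=O_P(\log^tn).$$

Bin $b$ is $\{i:U_i\in\hat I_b\}$ for an interval $\hat I_b$ whose endpoints converge in probability to those of $I_b$. Let $g$ be a fixed monomial in $(z_i,\xi_i)$. The empirical mean of $g\,1(U_i\in I)$ differs from its expectation by $O_P(n^{-1/2})$, uniformly over intervals $I$, because these functions form a VC class with a square-integrable envelope. Now $h_\alpha(\kappa z+\sqrt{1-\kappa^2}\,\xi)$, with products taken coordinatewise, is a finite combination of monomials with bounded coefficients. So the same approximation holds uniformly in $\kappa$, and we may insert the random $\kappa_l$.

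By Mehler's formula, the mean of this polynomial over $\xi$ is $\kappa^\alpha h_\alpha(z)$. If $r_k\ge t$, then $\alpha_k=0$ and $Z_kh_\alpha(Z)=h_{\alpha+e_k}(Z)$. Hence
$$n^{-1/2}\mathbf z_k^\top f_{b,\alpha}=\sqrt n\,\kappa^\alpha\,E\{h_{\alpha+e_k}(Z)1(U\in I)\}\big|_{I=\hat I_b}+O_P(\log^tn).\tag{A-3}$$
Since every $\kappa_l\to0$ in probability, the same argument shows that the Gram matrix of the vectors $n^{-1/2}f_{b,\alpha}$ converges in probability to $J^{-1}$ times the identity.

If $r_k>t$, the expectation in (A-3) is zero for every $I$, so $|V^\top\mathbf z_k|^2=O_P(\log^{2t}n)=o_P(\sqrt m)$. If $r_k=t$, we use $\kappa^{2\alpha}=(\prod_l(A_l^J)^{\alpha_l}+o_P(1))\gamma^{t-1}$ and sum the squares in (A-3). The remainder is negligible by (A-1), and the result is $(A_k^J+o_P(1))n\gamma^{t-1}$. This proves (i).

*From (i) at $t$ to (ii) at $t$.* Let $r_k\ge t$. In the forced run, $(V,\mathbf z_k)$ is independent of $G_k$. Therefore $\Sigma=V^\top G_kG_k^\top V$ is Wishart given $V$, and $\|\Sigma-mI\|=O_P(\sqrt m)$. With $\phi=Vv_k$, it follows that
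$$\ell_k=m+|V^\top\mathbf z_k|^2+O_P(\sqrt m),\qquad(\mathbf z_k^\top\phi)^2=|V^\top\mathbf z_k|^2+O_P(\sqrt m).\tag{A-4}$$

Now let $r_k=t$. We use Gaussian conditioning, as in Bayati and Montanari (2011). Put $\chi=|G_k^\top\phi|$, so that $\ell_k=(\mathbf z_k^\top\phi)^2+\chi^2$. Condition on $(U_i,z_i)_{i\le n}$, on all variables attached to groups of smaller depth, and on $V^\top G_l$ for all groups $l$ of depth $t$. This fixes $\phi$ and $G_k^\top\phi$. The matrices $(I-VV^\top)G_l$ remain independent projected Gaussian matrices. Thus, enlarging the probability space,
$$(I-VV^\top)G_kG_k^\top\phi=\chi(I-VV^\top)\xi_k,$$
where the new $\xi_k$ are standard Gaussian and independent of each other and of the conditioning variables. Consequently
$$\sqrt{\ell_k}\,\zeta_k=(\mathbf z_k^\top\phi)\mathbf z_k+\chi\xi_k+V(\Sigma-mI)v_k-\chi VV^\top\xi_k.$$
The last two terms have norm $O_P(\sqrt m)$, and $\ell_k=(1+o_P(1))m$. Claim (ii) follows from (i) and (A-4), with $\kappa_k=\mathbf z_k^\top\phi/\sqrt{\ell_k}$.

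*Conclusion.* Combine (i), (A-1), (A-2) and (A-4). With probability tending to one, in each round $t<r$ of the forced run, the groups of depth $t$ pass the test and the deeper groups fail it. Likewise, group $j$ passes in round $r$. By Proposition 1, no inactive group is selected, except with probability $a\to0$. So the actual run agrees with the forced run before round $r$ and selects $j$ in round $r$. □

## 3 The likelihood ratio analysis: proof of Theorem 2

The proof has three parts. We bound posterior overlaps by removing one subject. We then bound a likelihood ratio by treating the size of group $j$ as a time variable. A change of measure finishes the argument. Controlling a likelihood ratio through overlaps is in the spirit of El Alaoui et al. (2020), and successive random hyperplane sections were used for another purpose by Klartag and Regev (2011).

In both cases of the theorem, $n\le m^{1-c}$ for some $c>0$ and all large $m$. Until the last part, the positions are known and the inactive groups are omitted. Group $k\ne j$ has size $m_k=m$, and group $j$ has any size $m_j=d\in[m,m^3]$. All bounds are uniform in $d$. Constants $C$ may depend on fixed parameters, but not on $n,m,K$ or $d$.

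### 3.1 Overlap estimates

Let $\mathcal D=(y,X_1,\dots,X_s)$. Brackets $\langle\cdot\rangle$ denote the average over two independent draws $u,u'$ from the posterior given $\mathcal D$. Put
$$\rho_k=u_k^\top u_k',\qquad\|\rho_k\|_q=(E\langle|\rho_k|^q\rangle)^{1/q}.$$
Brackets $\langle\cdot\rangle_-$ refer to the data $\mathcal D_-$ of the first $n-1$ subjects. For even $q$ we have $E\langle\rho_k^q\rangle=E|E(u_k^{\otimes q}\mid\mathcal D)|^2$. Jensen's inequality then gives
$$E\langle\rho_k^q\rangle_-\le E\langle\rho_k^q\rangle.\tag{A-5}$$
Write $u_k=\bar u_k+w_k$, with $\bar u_k$ in the row space of $X_k$ and $w_k$ in its kernel.

**Lemma 1** *For each fixed $q$ and all large $m$, and for either posterior,*
$$\|w_k^\top w_k'\|_q\le Cm_k^{-1/2},\qquad\|\rho_k\|_q\le C(\gamma+m^{-1/2}),\qquad E\langle(1-|\rho_k|)^{-q}\rangle\le C.$$
*Moreover, $E\langle(w_k^\top w_k')\rho_k\rangle\le1/(m_k-n)$.*

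*Proof.* We argue with $n$ subjects; the case $n-1$ is identical. The likelihood depends on $u_k$ only through $X_ku_k$, so the posterior is invariant under rotations of the kernel. The cosine $\tilde\rho$ between $w_k$ and $w_k'$ is therefore distributed as one coordinate of a uniform unit vector in $\mathbb R^{m_k-n}$, independently of $\bar u_k$ and $\bar u_k'$. This gives the first and last bounds.

Each posterior draw has the same joint law with $X_k$ as the true direction. Hence $|\bar u_k|^2\sim\mathrm{Beta}(n/2,(m_k-n)/2)$, and the second bound follows from $|\rho_k|\le|\bar u_k||\bar u_k'|+|w_k^\top w_k'|$.

Finally, $1-\rho_k^2$ is the squared distance from $u_k$ to the line through $u_k'$. Projecting onto the kernel gives $1-\rho_k^2\ge|w_k|^2(1-\tilde\rho^2)$. Both factors are beta variables with bounded negative moments of each fixed order. □

By Lemma 1 and the Cauchy–Schwarz inequality, for fixed $p$ and $q$ and for either posterior,
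$$\Big\|\sum_{|\alpha|>p}(2|\alpha|+1)|\rho^\alpha|\Big\|_q\le C(\gamma+m^{-1/2})^{p+1}.\tag{A-6}$$
Here $|\alpha|=\sum_l\alpha_l$. Define
$$b_{k\alpha}=E\big[E\{Z_kh_\alpha(Z)\mid Y\}^2\big],\qquad B_{k,q}=\Big(E\Big\langle\Big|\sum_\alpha b_{k\alpha}\rho^\alpha\Big|^q\Big\rangle_-\Big)^{1/q}.$$
Then $b_{k\alpha}\le E(Z_k^2h_\alpha^2)=2\alpha_k+1$, and $b_{k\alpha}=c_{\alpha+e_k}$ when $\alpha_k=0$.

**Lemma 2** *For fixed even $q$ and every fixed $p$,*
$$E\langle(\bar u_k^\top\bar u_k')\rho_k^{q-1}\rangle\le(1+o(1))\frac n{m_k}B_{k,q}\|\rho_k\|_q^{q-1}+O(m^{-p}).$$

*Proof.* Fix $\eta\in(0,1)$ and put $\Psi=u_k^{\otimes(q-1)}$. The left side equals $E|\langle\bar u_k\otimes\Psi\rangle|^2$, and the integrand is at most one. We have $\bar u_k=X_k^\top(X_kX_k^\top)^{-1}\mathbf z_k$. The smallest singular value of $X_k$ is at least $\sqrt{m_k}-\sqrt n-x$, except with probability $e^{-x^2/2}$. By exchangeability of the subjects, the left side is therefore at most
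$$\frac n{(1-\eta)m_k}\,E\big|E(z_{nk}\Psi\mid\mathcal D)\big|^2+O(m^{-p}).\tag{A-7}$$

*Expansion in the last subject.* Let $x=(x_{n1},\dots,x_{ns})$ and $x\cdot u=(x_{nl}^\top u_l)_{l\le s}$. Let $Q$ be the law under which $x$ is standard Gaussian and $Y$ is independent of it, with its marginal law under $P$. Given $\mathcal D_-$, define
$$N_0=\sum_\alpha E\{h_\alpha(Z)\mid Y\}\,\langle h_\alpha(x\cdot u)\rangle_-,\qquad N_1=\sum_\alpha E\{Z_kh_\alpha(Z)\mid Y\}\,\langle\Psi\,h_\alpha(x\cdot u)\rangle_-,$$
where the conditional expectations are the functions of $Y$ computed under $P$. Since
$$E_x\{h_\alpha(x\cdot u)h_\beta(x\cdot u')\}=\rho^\alpha1(\alpha=\beta),$$
the terms of each series are orthogonal in $L^2(Q)$. By (A-6), both series converge there for almost every $\mathcal D_-$, and
$$E_Q|N_1|^2=\Big\langle\rho_k^{q-1}\sum_\alpha b_{k\alpha}\rho^\alpha\Big\rangle_-.\tag{A-8}$$

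We claim that, for every bounded $H$,
$$E\{H(x,y_n)\mid\mathcal D_-\}=E_Q(N_0H),\qquad E\{z_{nk}\Psi H(x,y_n)\mid\mathcal D_-\}=E_Q(N_1H).\tag{A-9}$$
First take $H=g(x)f(Y)$, with $g$ a polynomial and $f$ bounded. Given $u$, the pair $(y_n,z_n)$ has law $P$, and $x$ is independent of $y_n$ given $z_n$. Also
$$E\{g(x)\mid z_n,u\}=\sum_\alpha h_\alpha(z_n)\,E_x\{g(x)h_\alpha(x\cdot u)\},$$
which is a finite sum. Substituting it and averaging over $u$ proves (A-9) for such $H$. For fixed $f$, both sides are continuous in $g$ for the Gaussian $L^2$ norm, and polynomials are dense. So the finite signed measures on the two sides agree on rectangles, and (A-9) follows.

Thus $N_0$ is the conditional density of the last observation with respect to $Q$, and $E(z_{nk}\Psi\mid\mathcal D)=N_1/N_0$. Splitting according to whether $N_0\ge1-\eta$, and using $|\Psi|=1$ and $Ez_{nk}^4=3$, we get
$$E\big|E(z_{nk}\Psi\mid\mathcal D)\big|^2\le\frac{E\,E_Q|N_1|^2}{1-\eta}+\big\{3\,E\,Q(N_0<1-\eta)\big\}^{1/2}.\tag{A-10}$$

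*The denominator.* Fix an integer $p'$. In $N_0-1$, the sum of the terms with $|\alpha|>p'$ has expected squared $L^2(Q)$ norm at most $C(\gamma+m^{-1/2})^{p'}$, by (A-6).

For the remaining terms we use Gaussian hypercontractivity: the $L^{2p'}$ norm of a polynomial of degree $l$ is at most $(2p'-1)^{l/2}$ times its $L^2$ norm. The factor $E\{h_\alpha(Z)\mid Y\}$ has all moments and is independent of $x$ under $Q$. So the term with index $\alpha\ne0$ has $2p'$th moment at most $C\langle\rho^\alpha\rangle_-^{p'}$. By Lemma 1, the expectation of this is at most $C(\gamma+m^{-1/2})^{p'}$.

Markov's inequality now gives $E\,Q(N_0<1-\eta)\le C(\gamma+m^{-1/2})^{p'}$. Since $\gamma\le m^{-c}$ and $p'$ is arbitrary, the last term of (A-10) is $O(m^{-p})$.

By (A-8), Hölder's inequality and (A-5), $E\,E_Q|N_1|^2\le B_{k,q}\|\rho_k\|_q^{q-1}$. Insert these bounds into (A-7) and let $\eta$ decrease to zero sufficiently slowly. □

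**Lemma 3** *For each fixed even $q$,*
$$\|\rho_k\|_q\le(1+o(1))\frac n{m_k}B_{k,q}+Cm_k^{-1/2},\tag{A-11}$$
$$B_{k,q}\le(A_k+o(1))\gamma^{r_k-1}+Cm^{-1/2}.\tag{A-12}$$
*The first term of (A-12) is absent when $r_k=\infty$.*

*Proof.* Write $\rho_k^q=(\bar u_k^\top\bar u_k'+w_k^\top w_k')\rho_k^{q-1}$. Lemmas 1 and 2 and Hölder's inequality give
$$\|\rho_k\|_q^q\le\Big\{(1+o(1))\frac n{m_k}B_{k,q}+Cm_k^{-1/2}\Big\}\|\rho_k\|_q^{q-1}+O(m^{-2q}).$$
If $\|\rho_k\|_q\le m_k^{-1/2}$, then (A-11) is immediate. Otherwise divide by $\|\rho_k\|_q^{q-1}$ and use $m_k\le m^3$.

Next, for a sufficiently large fixed $p$, (A-5), (A-6) and Hölder's inequality give
$$B_{k,q}\le\sum_{|\alpha|\le p,\ \alpha_k=0}c_{\alpha+e_k}\prod_l\|\rho_l\|_{pq}^{\alpha_l}+C\|\rho_k\|_q+Cm^{-1/2}.\tag{A-13}$$
By the definition of depth, every nonzero term of the sum has $\sum_l\alpha_lr_l\ge r_k-1$, with the convention $0\cdot\infty=0$. If $r_k$ is finite, equality holds only for $\alpha\in\mathcal N_{r_k}$.

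We first obtain the correct orders. We claim that, for every $t\ge1$, every $k$ and every even $q$,
$$\|\rho_k\|_q\le C(\gamma^{\min(r_k,t)}+m^{-1/2}).$$
Lemma 1 is the case $t=1$. If the claim holds for $t$, then (A-13) gives $B_{k,q}\le C(\gamma^{\min(r_k-1,t)}+m^{-1/2})$, and (A-11) gives the claim for $t+1$. Taking a fixed $t$ with $\gamma^t\le m^{-1/2}$, we obtain $\|\rho_k\|_q\le C(\gamma^{r_k}+m^{-1/2})$, where $\gamma^\infty=0$. With (A-13), this proves (A-12) for infinite depth.

For finite depth, use induction on $r_k$. In (A-13), everything except the terms $\alpha\in\mathcal N_{r_k}$ is $O(\gamma^{r_k}+m^{-1/2})$. Those terms involve only groups $l$ of smaller depth. For these groups, the induction hypothesis and (A-11) give $\|\rho_l\|_{pq}\le(A_l+o(1))\gamma^{r_l}+Cm^{-1/2}$. By (4), their sum is at most $(A_k+o(1))\gamma^{r_k-1}+Cm^{-1/2}$. □

Put $\mu=(2-\varepsilon)\sqrt{mL}$. If $r_j<\infty$, the hypothesis on $n$ gives $A_jm\gamma^{r_j}\le2(1-\varepsilon)\sqrt{mL}$. Also $nm^{-1/2}=o(\sqrt{mL})$. In both cases of the theorem, (A-12) therefore yields $(1+o(1))nB_{j,q}\le\mu$ for large $m$.

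Write $\rho=\rho_j$ and $\Delta_d=\langle\rho^2\rangle-1/d$. From (A-11), and from Lemmas 1 and 2 with $q=2$,
$$\|\rho\|_q\le\frac\mu d+\frac C{\sqrt d},\qquad E\Delta_d\le\frac{\mu^2}{d^2}+\frac{C\mu}{d^{3/2}}+\frac{2n}{d^2}+O(m^{-4}).\tag{A-14}$$

### 3.2 From overlaps to the likelihood ratio

**Lemma 4** *Let $d\ge5$, and let $\langle\cdot\rangle$ average over independent draws $u,u'$ from a law on the unit sphere of $\mathbb R^d$. Put $\rho=u^\top u'$ and*
$$\Delta=\langle\rho^2\rangle-1/d,\qquad\omega=\langle\rho^4(1-\rho^2)^{-1/2}\rangle+d^{-2},$$
*and assume $\omega<\infty$. Given $u$, draw $v$ uniformly from the unit sphere of $u^\perp$. Then $\Delta\ge0$, and $v$ has a density $R$ with respect to the uniform law. For every $\eta\in(0,1)$,*
$$\int(R-1)^2\le\frac\Delta2+C\omega,\qquad\int R\log R\le\frac\Delta{4(1-\eta)}+C_\eta\,\omega.$$

*Proof.* Replace $u^\perp$ by the slab $\{|u^\top v|\le\delta\}$, and let $R_\delta$ be the resulting density. In the plane spanned by $u$ and $u'$, the two slabs meet in a parallelogram of area $4\delta^2(1-\rho^2)^{-1/2}$. Let $f_1$ and $f_2$ be the densities of one and two coordinates of a uniform unit vector. Since $f_2$ is largest at zero,
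$$\limsup_{\delta\to0}\int R_\delta^2\le\beta_d\langle(1-\rho^2)^{-1/2}\rangle,\qquad\beta_d=\frac{f_2(0)}{f_1(0)^2}=\frac{\Gamma((d-1)/2)^2}{\Gamma(d/2)\Gamma(d/2-1)}.$$
The slab laws converge weakly to the law of $v$. By weak compactness in $L^2$, this law has a density $R$ obeying the same bound. The first inequality follows from $\beta_d\le1$, $\beta_d=1-1/(2d)+O(d^{-2})$ and
$$(1-\rho^2)^{-1/2}\le1+\rho^2/2+\rho^4(1-\rho^2)^{-1/2}.$$

Let $M=\langle uu^\top\rangle-I/d$ and $g(v)=v^\top Mv$. Then $M$ has trace zero and $\|M\|_F^2=\Delta$, so $\Delta\ge0$. Moreover,
$$\int g=0,\qquad\int g^2=\frac{2\Delta}{d(d+2)},\qquad\int gR=-\frac\Delta{d-1}.$$
The projection $R_2$ of $R-1$ onto the span of $g$ thus satisfies
$$\int R_2^2=\frac{d(d+2)}{2(d-1)^2}\,\Delta\in[\Delta/2,\,2\Delta].$$
With the first inequality, this gives $\int(R-1-R_2)^2\le C\omega$.

The fourth moment of a Gaussian quadratic form is at most a constant times its squared second moment. This passes to the sphere, because a Gaussian vector has independent radius and direction. Hence $\int R_2^4\le C\Delta^2\le C\omega$. By Markov's inequality, the set $\{R<1-\eta\}$ has measure at most $C_\eta\omega$. The second inequality follows by integrating
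$$R\log R-R+1\le\frac{(R-1)^2}{2(1-\eta)}+1(R<1-\eta).\qquad\square$$

Let $W=(y,(X_k)_{k\ne j})$, and write $X^{(d)}$ for the design of group $j$ when its size is $d$. Let $\mathbb P_d$ be the law of $(W,X^{(d)})$. Let $\mathbb Q_d$ be the product of its marginals, and let $\Lambda_d=d\mathbb P_d/d\mathbb Q_d$.

Both laws are invariant under right rotations of $X^{(d)}$, so $W$ and the Gram matrix $X^{(d)}X^{(d)\top}$ are sufficient. Under $\mathbb Q_d$, this matrix is $\mathrm{Wish}_n(d)$. Under $\mathbb P_d$, it is $\mathbf z_j\mathbf z_j^\top$ plus a $\mathrm{Wish}_n(d-1)$ matrix independent of $(W,\mathbf z_j)$. In particular, $\Lambda_d$ exists.

*The largest size.* We use the following result of Jiang and Li (2015) and Bubeck et al. (2016). If $d/n^3\to\infty$, the total variation distance between $\mathrm{Wish}_n(d)$ and the law of $dI+\sqrt d\,\Xi$ tends to zero. Here $\Xi$ is symmetric, with independent $N(0,2)$ entries on the diagonal and $N(0,1)$ entries above it.

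Take $d=m^3$ and apply this to both Wishart matrices. Given $\mathbf z_j$, the two resulting Gaussian laws are within total variation distance $C\{(|\mathbf z_j|^2+\sqrt n)/\sqrt d+n/d\}$, whose expectation tends to zero. Therefore
$$\Lambda_{m^3}\to1\quad\text{in }\mathbb P_{m^3}\text{-probability}.\tag{A-15}$$

*Coupling the sizes.* Start with the model of size $m$. For $m<d\le m^3$, take an independent vector $g_d\sim N(0,I_n)$ and an independent Haar orthogonal $d\times d$ matrix $O_d$. Set
$$X^{(d)}=[X^{(d-1)},g_d]\,O_d^\top,\qquad u^{(d)}=O_d\binom{u^{(d-1)}}0.$$
This leaves $\mathbf z_j$ unchanged and produces the model of size $d$.

The triple $(W,X^{(d)},O_d)$ is in bijection with $(W,X^{(d-1)},g_d,O_d)$, so its likelihood ratio is $\Lambda_{d-1}$. Under the product law, $O_d$ is Haar and independent of $(W,X^{(d)})$.

Under the model, the law of $(W,X^{(d)})$ given $(O_d,u^{(d)})$ depends only on $u^{(d)}$. So, given $(W,X^{(d)},u^{(d)})$, the last column $v$ of $O_d$ is uniform on the unit sphere of $(u^{(d)})^\perp$, and the other columns form a uniform frame of $v^\perp$. It follows that
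$$\Lambda_{d-1}=\Lambda_d\,R_d(v),\tag{A-16}$$
where $R_d$ is the density in Lemma 4 for the posterior of $u^{(d)}$.

The $\sigma$-fields $\mathcal F_d=\sigma(W,X^{(d)},(g_l,O_l)_{l>d})$ increase as $d$ decreases. The variables with $l>d$ are independent of the triple, so $R_d$ is also the density of $v$ given $\mathcal F_d$. Hence the variables $\log R_d(v)-\int R_d\log R_d$ are martingale differences. Since $x\log^2x\le(x-1)^2$, their variances are at most $E\int(R_d-1)^2$.

*Summing the increments.* Let $\omega_d$ be the quantity $\omega$ of Lemma 4 at size $d$. Summing over $m<d\le m^3$, Lemma 1 and (A-14) give
$$\sum E\omega_d\le C(\mu^4/m^3+1/m)=o(L),\qquad\sum E\Delta_d=O(L).$$
The martingale is therefore $O_P(\sqrt L)$. By (A-15), (A-16) and Lemma 4,
$$\log\Lambda_m\le\frac1{4(1-\eta)}\sum\Delta_d+o_P(L).\tag{A-17}$$

The terms with $d>Lm$ are nonnegative, and by (A-14) their sum has expectation $o(L)$. For the other terms, Minkowski's inequality and (A-14) give, for every even $q$,
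$$\Big\{E\Big(\sum_{d\le Lm}\Delta_d\Big)^{q/2}\Big\}^{2/q}\le\sum_{m<d\le Lm}\Big(\frac\mu d+\frac C{\sqrt d}\Big)^2\le\frac{\mu^2}m+O(\sqrt L+\log L).$$
Since $\mu^2/m=(2-\varepsilon)^2L$, this sum exceeds $(1+\eta)\mu^2/m$ with probability at most $(1+\eta)^{-q/2}+o(1)$. As $q$ is arbitrary, that probability tends to zero. Finally, $\mu^2/(4m)=(1-\varepsilon/2)^2L$. Choosing $\eta$ small in (A-17) gives
$$\mathbb P_m\big(\Lambda_m>K^{1-\varepsilon/2}\big)\to0.\tag{A-18}$$

### 3.3 Change of measure

Reveal the positions of all active groups other than $j$. Then $\pi(j)$ is uniform over the remaining $K-s+1$ positions. Let $\mathbb Q$ be the law under which the designs at these positions are independent standard Gaussian matrices, independent of $W$. Given $\pi(j)=k$, the data have density $\Lambda_m(W,X_k)$ with respect to $\mathbb Q$. By (A-18),
$$\Pr\{\pi(j)\in\hat S,\ |\hat S|\le N\}\le o(1)+\frac{K^{1-\varepsilon/2}}{K-s+1}\sum_k\mathbb Q(k\in\hat S,\ |\hat S|\le N).$$
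The sum is at most $N=K^{o(1)}$, so the right side tends to zero. □

## 4 Proof of Proposition 2

For a candidate parameter $\theta'$, let $z_i'$ be the indices that it defines through (1), and let $P_{\theta'}$ be the true law of $(y_i,z_i')$. Choose $\hat\theta$ to minimize, up to $1/n$, the Kolmogorov distance between $P$ and the empirical law of the $(y_i,z_i')$. Return the range of $\hat\pi$.

For each of the at most $K^s$ maps $\pi'$, the events involved are intersections of $s+1$ half-spaces, and they form a class of VC dimension $O(m)$. The VC inequality and a union bound give a uniform deviation of $O_P(\sqrt{(m+L)/n})=o_P(1)$. Since $P_\theta=P$, the Kolmogorov distance from $P_{\hat\theta}$ to $P$ is $o_P(1)$, uniformly in $\theta$.

Suppose that $\theta'$ misses a relevant group $j$. Each coordinate of $Z'$ is then either independent noise or of the form $\kappa Z_l+\sqrt{1-\kappa^2}\,\xi$, with $|\kappa|\le1$. The indices $l$ are distinct and differ from $j$, and the noises are independent of each other and of $(Y,Z)$. The laws of $(Y,Z')$ obtained in this way form a weakly compact family that depends only on $P$ and $j$.

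Choose a degree $p$ for which some $\alpha$ has $|\alpha|=p$, $\alpha_j\ge1$ and $c_\alpha>0$. By Mehler's formula, the coefficients $c_\alpha'$ of any law in the family satisfy
$$\sum_{|\alpha|=p}c_\alpha'\le\sum_{|\alpha|=p,\ \alpha_j=0}c_\alpha<\sum_{|\alpha|=p}c_\alpha.$$
So $P$ is not in the family. By compactness, it lies at a positive Kolmogorov distance from the family. Hence $\hat\theta$ misses group $j$ with probability tending to zero. □
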